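# A Short Convergence Proof for Separable Projective Approximations of Stochastic Optimization Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The SPAR method of Powell, Ruszczyński and Topaloglu maximizes a separable, concave, piecewise linear expected value function by learning its slopes at integer solutions of successive approximate problems. Their main theorem states that, for conditionally unbiased observations with bounded second moments and under the usual stepsize conditions, every stable accumulation point of the method is almost surely optimal. We give a short proof under the same assumptions. One supermartingale inequality shows that the slope estimates converge however the observation points are chosen. The theorem follows in a few lines, and so does the authors' result on nonuniform sampling.

## 1 Introduction

This paper concerns the problem

$$\max_{x\in X}F(x),\qquad F(x)=\mathbb E\sum_{i=1}^n f_i(x_i,\omega),\tag{1}$$

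where $X$ is a nonempty closed subset of the box $[0,M_1]\times\dots\times[0,M_n]$ and the $M_i$ are positive integers. Each function $\mathbb Ef_i(\cdot,\omega)$ is finite, concave and piecewise linear with integer break points. Its slopes are unknown, but can be observed with noise. A typical instance is the division of a budget among several newsvendor problems with unknown demand distributions.

One approach is to maintain a concave model of each term and to correct it after every observation. Methods of this kind were proposed by Godfrey & Powell (2001) and Topaloglu & Powell (2003). The *separable, projective approximation routine* (SPAR) of Powell, Ruszczyński & Topaloglu (2002), cited below as PRT, restores concavity by orthogonal projection. The main result of PRT, Theorem 5.1, treats the case in which observations are made only at maximizers of the current model. It asserts that an accumulation point is optimal if it is *stable*, that is, if it satisfies an interior form of the optimality condition for the limiting model.

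The difficulty is that the projection moves slopes which have not been observed. PRT prove that the distance from the estimates to the true slope vector converges, but this does not identify a limit for the estimates. They therefore study excursions from an accumulation point. They show that exit times are finite, bound the stepsizes spent before each exit by a further martingale argument, and derive a contradiction.

Later work has addressed related algorithms. Kunnumkal & Topaloglu (2008) use projections onto monotone vectors in Q-learning. Nascimento & Powell (2009) prove convergence without exploration for an asset acquisition problem. Jiang & Powell (2015) combine their ideas with those of Tsitsiklis (1994) to treat monotone value functions. These papers already exploit the ordering of the estimates. We know of no simpler proof of the theorem of PRT than the original one.

We remove the excursion analysis by proving that the estimates themselves converge. To do so, we compare each estimate with a truncated copy of itself instead of with the true slope vector. The copy is feasible because the minimum of two nonincreasing vectors is nonincreasing, a fact familiar from isotonic regression (Barlow et al. (1972)). The rest is the supermartingale calculation of Robbins & Siegmund (1971), which we write out. The only convergence theorem for random sequences that we quote is that of Doob (1953): *a supermartingale bounded below by an integrable random variable converges a.s. to a finite limit.*

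Section 2 proves convergence of the estimates and recovers Theorems 2.1 and 4.2 of PRT. Section 3 deduces their Theorem 5.1, and these two sections contain the whole proof. Section 4 is a supplement on the variant that also observes objective values (their Theorem 5.2). We do not treat that variant under random sampling, nor nonseparable problems.

## 2 Learning Slopes Under Arbitrary Sampling

We begin with one concave function on $[0,M]$, whose slope on $[s-1,s]$ is $\bar v_s$. As in PRT, a bound $B$ on the slopes is given, so that $\bar v$ belongs to the compact convex set

$$V=\{v\in\mathbb R^M: B\ge v_1\ge\dots\ge v_M\ge -B\}.$$

The orthogonal projection $\Pi_V$ onto this set satisfies

$$\|\Pi_V(z)-w\|\le\|z-w\|\quad\text{for all } z\in\mathbb R^M,\ w\in V.\tag{2}$$

**The SPAR method**

**Step 0** Take $v^1\in V$ and $k=1$.

**Step 1** Select a stepsize $\alpha_k\in(0,1]$ and a set $S^k\subseteq\{1,\dots,M\}$.

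**Step 2** Observe $\eta^k_s$ for $s\in S^k$. Put $\xi^k_s=v^k_s-\eta^k_s$ for these $s$, and $\xi^k_s=0$ for the others.

**Step 3** Put $v^{k+1}=\Pi_V(v^k-\alpha_k\xi^k)$, replace $k$ by $k+1$, and return to Step 1.

In PRT the set $S^k$ consists of one index or of two adjacent indices.

Let $\{\mathcal F_k\}$ be increasing $\sigma$-algebras such that $v^k$ and $\alpha_k$ are $\mathcal F_k$-measurable. PRT use those generated by $v^1,\dots,v^k$. If the stepsize depends on the observation points, these are included in $\mathcal F_k$. We assume that for some constant $C_0$

$$\mathbb E\{\eta_s^k\mid\mathcal F_k,S^k\}=\bar v_s,\qquad \mathbb E\{(\eta_s^k)^2\mid\mathcal F_k,S^k\}\le C_0,\qquad s\in S^k,\tag{3}$$

and that

$$\sum_{k=1}^\infty\mathbb E\alpha_k^2<\infty.\tag{4}$$

Write $p_s^k=\mathbb P\{s\in S^k\mid\mathcal F_k\}$. Condition (3) implies, with $C=2M(B^2+C_0)$, that

$$\mathbb E\{\xi^k_s\mid\mathcal F_k\}=p^k_s(v^k_s-\bar v_s),\qquad \mathbb E\{\|\xi^k\|^2\mid\mathcal F_k\}\le C.\tag{5}$$

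We use the notation $u_+=\max(u,0)$ and $u_+^2=(u_+)^2$.

**Theorem 2.1** *Assume (3) and (4). Then, with probability one, $\{v^k\}$ converges to a limit $v^*$, and $v^*_s=\bar v_s$ for every $s$ such that $\sum_k\alpha_kp^k_s=\infty$.*

**Proof.** Fix $j\in\{1,\dots,M\}$ and define

$$D^k_j=\sum_{s=j}^M(v^k_s-\bar v_s)_+^2,\qquad 
w^k_s=\begin{cases}v^k_s&\text{if } s<j,\\ \min(v^k_s,\bar v_s)&\text{if } s\ge j.\end{cases}$$

The vector $w^k$ is the componentwise minimum of $v^k$ and $(B,\dots,B,\bar v_j,\dots,\bar v_M)$. Both lie in $V$, so $w^k\in V$. Since $w^k_s\le\bar v_s$ for $s\ge j$, we have $D_j^{k+1}\le\|v^{k+1}-w^k\|^2$. Hence (2) gives

$$D^{k+1}_j\le\|v^k-w^k-\alpha_k\xi^k\|^2=D^k_j-2\alpha_k\sum_{s=j}^M\xi^k_s\,(v^k_s-\bar v_s)_+ +\alpha_k^2\|\xi^k\|^2 .$$

By (5), the term with index $s$ in the last sum has conditional expectation $p_s^k(v^k_s-\bar v_s)_+^2\ge0$. Keeping only $s=j$, we obtain

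$$\mathbb E\{D^{k+1}_j\mid\mathcal F_k\}\le D^k_j-U_k+C\alpha_k^2,\qquad U_k=2\alpha_kp^k_j(v^k_j-\bar v_j)_+^2.\tag{6}$$

Thus $D^k_j+\sum_{l<k}U_l-C\sum_{l<k}\alpha_l^2$ is a supermartingale. It is bounded below by $-C\sum_{l=1}^\infty\alpha_l^2$, which is integrable by (4), so it converges a.s. As $D_j^k$ and $U_k$ are nonnegative, it follows that a.s. $\sum_kU_k<\infty$ and $\{D^k_j\}$ converges.

This holds for every $j$. Therefore, with $D^k_{M+1}=0$, the sequence

$$(v^k_j-\bar v_j)_+^2=D^k_j-D^k_{j+1}$$

converges a.s. Because $\sum_kU_k<\infty$, its limit is zero whenever $\sum_k\alpha_kp^k_j=\infty$.

The linear isometry $v\mapsto(-v_M,\dots,-v_1)$ maps $V$ onto itself, and so commutes with $\Pi_V$. Applying it to $v^k$, $\bar v$ and $\xi^k$ preserves Step 3 and (5), with the $p^k_s$ in reverse order. The same two conclusions therefore hold for $(\bar v_j-v^k_j)_+^2$. Since $u=u_+-(-u)_+$, the theorem follows. $\square$

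From now on we also assume that

$$\sum_{k=1}^\infty\alpha_k=\infty\quad\text{a.s.}\tag{7}$$

PRT say that $s$ satisfies the *probing condition* if, for each $\epsilon>0$, there are $\delta>0$ and $k_0$ such that $\sum_{i=k}^l\alpha_i\ge\epsilon$ implies $\sum_{i=k}^l\alpha_ip^i_s\ge\delta$ whenever $l\ge k\ge k_0$. This is the case, in particular, if $\liminf_kp_s^k>0$. Their Theorems 2.1 and 4.2 are contained in the next statement.

**Corollary 2.2** *Assume (3), (4) and (7). Then a.s. $v^k_s\to\bar v_s$ for every $s$ that satisfies the probing condition.*

**Proof.** Take $\epsilon=1$. By (7), the indices $k\ge k_0$ split into infinitely many consecutive blocks, each with total stepsize at least one. Every block contributes at least $\delta$ to $\sum_k\alpha_kp^k_s$, so this series diverges. $\square$

## 3 Learning at the Maximizers of the Model

We return to problem (1). Each coordinate $i$ now has its own set $V_i$ and true slope vector $\bar v_i\in V_i$. For $v\in V_1\times\dots\times V_n$, let

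$$F_v(x)=\sum_{i=1}^n\sum_{s=1}^{M_i}v_{is}\min\{1,(x_i-s+1)_+\}$$

be the concave function on the box with slopes $v_{is}$. After subtracting a constant from $F$, we have $F=F_{\bar v}$. At an integer point $x$ the subdifferential is

$$\partial F_v(x)=\{g\in\mathbb R^n: v_{i,x_i+1}\le g_i\le v_{i,x_i},\ i=1,\dots,n\},\tag{8}$$

where $v_{i0}=+\infty$ and $v_{i,M_i+1}=-\infty$. It depends only on the slopes $v_{is}$ with $s$ in

$$S_i(x)=\{x_i,x_i+1\}\cap\{1,\dots,M_i\}.$$

Let $Z$ be the finite set of integer points of $X$. Following PRT, we assume that every $F_v$ attains its maximum over $X$ at a point of $Z$. At iteration $k$ the method selects such a maximizer $x^k$ of $F_{v^k}$, with ties broken by any rule, possibly at random. It then performs Steps 2 and 3 for each coordinate $i$, with $S^k=S_i(x^k)$ and a common stepsize $\alpha_k$. The observations satisfy

$$\mathbb E\{\eta^k_{is}\mid\mathcal F_k,x^k\}=\bar v_{is},\qquad\mathbb E\{(\eta^k_{is})^2\mid\mathcal F_k,x^k\}\le C_0,\qquad s\in S_i(x^k).\tag{9}$$

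Thus Theorem 2.1 applies to each coordinate, with $p^k_{is}=\mathbb P\{s\in S_i(x^k)\mid\mathcal F_k\}$.

Let $N(x)=\{d:\langle d,y-x\rangle\le0\text{ for all }y\in X\}$ be the normal cone. A point $x\in Z$ is *stable for $v$* if

$$0\in\operatorname{int}\,[\partial F_v(x)-N(x)].\tag{10}$$

Such a point is the only maximizer of $F_v$ over $X$. Indeed, given $y\in X$ with $y\ne x$, condition (10) provides $\epsilon>0$, $g\in\partial F_v(x)$ and $d\in N(x)$ with $g-d=-\epsilon(y-x)$. Then

$$F_v(y)-F_v(x)\le\langle g,y-x\rangle\le-\epsilon\|y-x\|^2<0.\tag{11}$$

We can now prove Theorem 5.1 of PRT, with a slightly stronger conclusion.

**Theorem 3.1** *Assume (4), (7) and (9). With probability one, if $(x^*,v^*)$ is an accumulation point of $\{(x^k,v^k)\}$ and $x^*$ is stable for $v^*$, then $x^*$ is the unique optimal solution of (1), and $x^k=x^*$ for all sufficiently large $k$.*

**Proof.** By Theorem 2.1, the entire sequence $\{v^k\}$ converges, so its limit is $v^*$. By (11), $F_{v^*}(x^*)>F_{v^*}(y)$ for each of the finitely many other points $y\in Z$. For all large $k$ these strict inequalities hold with $v^k$ in place of $v^*$.

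For such $k$, the $\mathcal F_k$-measurable vector $v^k$ forces the choice $x^k=x^*$, so $p^k_{is}=1$ for $s\in S_i(x^*)$. By (7) and Theorem 2.1, $v^*_{is}=\bar v_{is}$ for these $i$ and $s$. Now (8) shows that $x^*$ is stable for $\bar v$, and (11) shows that it is the only maximizer of $F$. $\square$

The stability condition refers to the limit of the method. When $X$ is convex, it can be replaced by a condition on the problem itself.

**Corollary 3.2** *Assume (4), (7) and (9). If $X$ is convex and (1) has a unique optimal solution, then a.s. $x^k$ equals this solution for all sufficiently large $k$.*

**Proof.** Let $v^*=\lim v^k$ and $q_k(x)=\mathbb P\{x^k=x\mid\mathcal F_k\}$. Since $Z$ is finite, (7) yields a point $\hat x\in Z$ with $\sum_k\alpha_kq_k(\hat x)=\infty$. This point maximizes $F_{v^k}$ whenever $q_k(\hat x)>0$, hence infinitely often, and so it maximizes $F_{v^*}$.

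For $s\in S_i(\hat x)$ we have $p^k_{is}\ge q_k(\hat x)$, and Theorem 2.1 gives $v^*_{is}=\bar v_{is}$. Therefore $F-F_{v^*}$ is constant near $\hat x$. Thus $\hat x$ is a local maximizer of $F$ over $X$, and by concavity it is the optimal solution. By uniqueness it is a strict local maximizer of $F_{v^*}$, and hence its only maximizer over $X$. As in the preceding proof, $x^k=\hat x$ for all large $k$. $\square$

## 4 Adding Observations of the Objective

The variant SPAR-Obj of PRT also observes random variables $\theta^k_i$ such that

$$\mathbb E\{\theta^k_i\mid\mathcal F_k,x^k\}=\sum_{t=1}^{x^k_i}\bar v_{it},\qquad\mathbb E\{(\theta^k_i)^2\mid\mathcal F_k,x^k\}\le C_0.\tag{12}$$

It proceeds as in Section 3, except that $\sum_{t=1}^{x^k_i}v^k_{it}-\theta^k_i$ is added to $\xi^k_{is}$ for every $s\le x^k_i$. This couples the slopes, so Theorem 2.1 does not apply.

We use another known principle: a slowly varying nonnegative sequence tends to zero if its stepsize-weighted sum is finite and the stepsizes have an infinite sum (Alber, Iusem & Solodov (1998), Mairal (2013)). The case we need is proved directly below. Define

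$$e(x,v)=\sum_{i=1}^n\sum_{s\in S_i(x)}(v_{is}-\bar v_{is})^2 .$$

By (9) and (12), we have $\mathbb E\{\|\xi^k\|^2\mid\mathcal F_k\}\le C$ for a new constant $C$, and

$$\mathbb E\{\langle\xi^k,v^k-\bar v\rangle\mid\mathcal F_k,x^k\}=e(x^k,v^k)+\sum_{i=1}^n\Big(\sum_{t=1}^{x^k_i}(v^k_{it}-\bar v_{it})\Big)^2\ge e(x^k,v^k).\tag{13}$$

**Theorem 4.1** *Assume (4), (7), (9) and (12). With probability one, if $(x^*,v^*)$ is an accumulation point of the sequence generated by SPAR-Obj and $x^*$ is stable for $v^*$, then $x^*$ is the unique optimal solution of (1).*

**Proof.** From (2) and (13),

$$\mathbb E\|v^{k+1}-\bar v\|^2\le\mathbb E\|v^k-\bar v\|^2-2\,\mathbb E[\alpha_ke(x^k,v^k)]+C\,\mathbb E\alpha_k^2 .$$

Summation gives $\sum_k\mathbb E[\alpha_ke(x^k,v^k)]<\infty$. Fix $x\in Z$ and put

$$h(v)=\min\Big\{e(x,v),\ \min_{y\in Z\setminus\{x\}}\big(F_v(x)-F_v(y)\big)_+\Big\},\qquad h_k=h(v^k),$$

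where an empty minimum is $+\infty$. If $x^k\ne x$, then $h_k=0$. Thus $0\le h_k\le e(x^k,v^k)$ in all cases, and $\sum_k\mathbb E[\alpha_kh_k]<\infty$.

The function $h$ is Lipschitz on $V_1\times\dots\times V_n$, with constant $L$, say. By (2), $|h_{k+1}-h_k|\le L\alpha_k\|\xi^k\|$, and so

$$\mathbb E|h_{k+1}^2-h_k^2|\le2L\sqrt C\,\mathbb E[\alpha_kh_k]+L^2C\,\mathbb E\alpha_k^2 .$$

The right side is summable, so $\{h_k\}$ converges a.s. Its limit is zero, by (7) and the a.s. finiteness of $\sum_k\alpha_kh_k$. Since $Z$ is finite, this holds a.s. for all $x\in Z$ at once.

Taking $x=x^*$, we obtain $h(v^*)=0$. The inner minimum is positive by (11), so $e(x^*,v^*)=0$. By (8), $x^*$ is stable for $\bar v$, and (11) completes the proof. $\square$

## References

- Alber, Ya. I., Iusem, A. N. & Solodov, M. V. (1998), 'On the projected subgradient method for nonsmooth convex optimization in a Hilbert space', *Mathematical Programming* **81**, 23–35.
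- Barlow, R. E., Bartholomew, D. J., Bremner, J. M. & Brunk, H. D. (1972), *Statistical Inference under Order Restrictions*, Wiley, New York.
- Doob, J. L. (1953), *Stochastic Processes*, Wiley, New York.
- Godfrey, G. A. & Powell, W. B. (2001), 'An adaptive, distribution-free algorithm for the newsvendor problem with censored demands, with applications to inventory and distribution', *Management Science* **47**(8), 1101–1112.
- Jiang, D. R. & Powell, W. B. (2015), 'An approximate dynamic programming algorithm for monotone value functions', *Operations Research* **63**(6), 1489–1511.
- Kunnumkal, S. & Topaloglu, H. (2008), 'Exploiting the structural properties of the underlying Markov decision problem in the Q-learning algorithm', *INFORMS Journal on Computing* **20**(2), 288–301.
- Mairal, J. (2013), 'Stochastic majorization-minimization algorithms for large-scale optimization', arXiv:1306.4650, Lemmas A.5 and A.6.
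- Nascimento, J. M. & Powell, W. B. (2009), 'An optimal approximate dynamic programming algorithm for the lagged asset acquisition problem', *Mathematics of Operations Research* **34**(1), 210–237.
- Powell, W. B., Ruszczyński, A. & Topaloglu, H. (2002), 'Learning algorithms for separable approximations of stochastic optimization problems', manuscript of July 29, 2002. Journal version: *Mathematics of Operations Research* **29**(4) (2004), 814–836. Theorem numbers cited here follow the manuscript.
- Robbins, H. & Siegmund, D. (1971), A convergence theorem for non negative almost supermartingales and some applications, in J. S. Rustagi, ed., *Optimizing Methods in Statistics*, Academic Press, New York, pp. 233–257.
- Topaloglu, H. & Powell, W. B. (2003), 'An algorithm for approximating piecewise linear concave functions from sample gradients', *Operations Research Letters* **31**(1), 66–76.
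- Tsitsiklis, J. N. (1994), 'Asynchronous stochastic approximation and Q-learning', *Machine Learning* **16**, 185–202.
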